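# Nearly invisible labelings for the visual classification method at all scales, with an application to data condensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The visual classification method blurs a labeled sample with an isotropic Gaussian and takes the sign of the resulting vote. We ask whether a large sample must show a strong vote at some position and scale, however it is labeled. The answer is no. Every finite set in $\mathbb R^n$ has a $\pm1$ labeling whose vote, at all positions and scales, is at most that of $C\sqrt n\log^{7/2}(2n)$ coincident samples. The bound is independent of the size and spread of the set, and is optimal up to the logarithmic factor. Consequently, one subsample of size $O(\sqrt n\log^{7/2}(2n)/\varepsilon)$ reproduces the average vote of a training set within additive error $\varepsilon$ at all scales simultaneously. These are existence results.

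**Keywords:** Coreset; Discrepancy; Pattern classification; Scale space; Visual classification method

## 1. Introduction

Many classifiers let the training samples vote, with weights that decrease with distance. The visual classification method (VCM), studied by Meng, Leung and Xu [9], interprets the Gaussian vote as an image seen from a distance. A close observer sees single samples, a remote one sees a blur, and the class structure is expected to appear in between.

This picture raises a question. Can the two classes be interleaved so well that no strong vote appears from *any* distance? On a line, alternating labels do this. For an arbitrary set in $\mathbb R^n$, one labeling must cancel on arbitrarily many scales at once. We prove that such a labeling always exists, and that the unavoidable vote is, in the worst case, of order $\sqrt n$ up to a power of $\log n$.

The closest earlier work concerns the discrepancy of $l$ points for the Gaussian kernel at **one fixed scale**. Phillips and Tai [13] proved the upper bound $O(\sqrt{n\log l})$ and a lower bound corresponding to order $\sqrt n$. Tai [16] removed the dependence on $l$, at a cost at least exponential in $n$. Karnin and Liberty [8] obtained $O(\sqrt n)$ on domains of bounded diameter, and Bozzai and Rothvoss [3] obtained $O(\sqrt{n\log\log l})$ for bounded data. The dependence on $n$ in Tai's theorem is listed as open in [4].

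For **all scales**, the best bound that we know in the literature comes from the reduction to axis-parallel boxes in [12]. Combined with [10], it gives $O_n(\log^{n-1/2}l)$. Our bound covers all scales, does not depend on $l$, and has the optimal power of $n$.

Section 2 formulates the problem. Section 3 proves the bound and shows why a direct Hilbert space factorization loses a power of $n$. Section 4 gives the application, and Section 5 concludes.

## 2. Visual classification method and visibility

Let $D_l=\{x_i,y_i\}_{i=1}^l$, with $x_i\in\mathbb R^n$ and $y_i\in\{-1,1\}$. Put

$$k_{x,\sigma}(p)=e^{-\|x-p\|^2/2\sigma^2},\qquad F_{D_l}(x,\sigma)=\sum_{i=1}^l y_i\,k_{x,\sigma}(x_i).$$

We call $F_{D_l}$ the *vote*. It is the blurred image of [9], rescaled so that one sample has peak height one. The VCM discriminant is $f_{\sigma,D_l}=\operatorname{sgn}F_{D_l}(\cdot,\sigma)$. Define the *visibility* and its unavoidable level by

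$$\operatorname{Vis}(D_l)=\sup_{x\in\mathbb R^n,\ \sigma>0}|F_{D_l}(x,\sigma)|,\qquad \Delta_n=\sup_{l}\ \sup_{x_1,\dots,x_l}\ \min_{y_1,\dots,y_l}\operatorname{Vis}(D_l).$$

Independent fair labels have expected visibility at least of order $\sqrt l$, as is seen by letting $\sigma\to\infty$.

Let $g(\cdot,s)$ be the centered Gaussian density with covariance $s^2\mathrm{Id}$. The heat equation behind the VCM gives

$$F_{D_l}(\cdot,\sigma)=(\sigma/\sigma')^n\,g\big(\cdot,\sqrt{\sigma^2-\sigma'^2}\big)*F_{D_l}(\cdot,\sigma'),\qquad \sigma>\sigma'. \tag{1}$$

Since the kernel is positive definite, there are also unit vectors $\phi_\sigma(p)$ in a Hilbert space with $\langle\phi_\sigma(x),\phi_\sigma(p)\rangle=k_{x,\sigma}(p)$.

**Remark 1.** Several tools below are borrowed. Matchings were used for kernel discrepancy by Phillips [11]. The dyadic decomposition is that of Rademacher and Menshov. Step 5 draws on error diffusion [5], iterated rounding [2] and the Gram–Schmidt walk [1]. Steps 7 and 8 adapt the Fisher information estimate of [15] and the splitting argument of Karingula and Lovett [7], which simplifies the proof of the Komlós conjecture in [6]. The main additions are the variation estimate (6), the factorization built on it, and a splitting lemma that permits error diffusion.

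## 3. Theoretical conclusions on visibility

Throughout, $c$ and $C$ denote positive absolute constants, and $\delta_p$ denotes a coordinate vector. Vectors indexed by a subset are extended by zero.

**Theorem 1.** *For every $n\ge1$,*

$$\sqrt n/e\ \le\ \Delta_n\ \le\ C\sqrt n\,\log^{7/2}(2n).$$

**Proof.** The lower bound uses the simplex example of [13]. Let $x_1,\dots,x_n$ be the standard basis, and let $y$ be any label vector. Then

$$F_{D_n}(y/\sqrt n,1)-F_{D_n}(-y/\sqrt n,1)=2e^{-1}n\sinh(1/\sqrt n)\ge2\sqrt n/e.$$

We prove the upper bound in nine steps. As $\Delta_n$ is nondecreasing, we may assume that $n$ exceeds a large absolute constant.

A $\gamma$-separated set has at most $(2t/\gamma+1)^n$ points in a ball of radius $t$. For such a set,

$$\sum_p k_{x,\sigma}(p)\le\begin{cases}2,&\sigma\le\gamma/n,\\ (n\sigma/\gamma)^n,&\sigma\ge\gamma.\end{cases} \tag{2}$$

Indeed, for $\gamma=1$, summing over shells bounds the two sums by $1+\sum_{i\ge1}(i+2)^ne^{-i^2n^2/8}$ and $(3\sigma)^n\sum_{i\ge0}(i+1)^ne^{-i^2/2}$, respectively.

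**Step 1: Reduction to separated dipoles.** Repeatedly remove a closest pair from the sample, and call each pair a *dipole*. Its two endpoints will receive opposite labels. At most one point is left over, and dipoles of length zero contribute nothing. For every $\gamma>0$, the endpoints of all dipoles of length at least $\gamma$ form a $\gamma$-separated set.

Put $\beta(\sigma)=\min\{1,n/\sqrt\sigma\}$. It suffices to prove the following claim.

*Claim. Let $E$ be a finite family of disjoint dipoles of length at most $n$, whose endpoint set $P$ is $1$-separated. The dipoles can be oriented so that their vote $F$ satisfies*

$$M(\sigma):=\sup_x|F(x,\sigma)|\le C\sqrt n\,(\log n)^{7/2}\,\beta(\sigma)\qquad\text{for all }\sigma\ge1/n.$$

To see this, apply the claim after rescaling to each class of dipoles with lengths in $[n^j,n^{j+1})$, $j\in\mathbb Z$. Given $\sigma$, let $j_0$ be the least integer with $\sigma\le n^{j_0-1}$. By (2), the classes $j\ge j_0$ together contribute at most $2$. The claim covers the other classes, and $\sum_{j<j_0}\beta(\sigma/n^j)\le C$.

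**Step 2: Reduction to finitely many tests.** For $j\ge0$, put $\sigma_j=n^{-1}(1+1/n)^j$ and $\beta_j=\beta(\sigma_j)$. Let $X_j$ be a maximal $(\sigma_j/n)$-separated subset of $\mathbb R^n$.

By (1), $M(\sigma)\le eM(\sigma_j)$ on $[\sigma_j,\sigma_{j+1}]$. Since $\sigma_j^2-\sigma_{j-1}^2\ge\sigma_j^2/n$, differentiating (1) shows that $F(\cdot,\sigma_j)$ has Lipschitz constant at most $e\sqrt n\,M(\sigma_{j-1})/\sigma_j$. Hence

$$M(\sigma_j)\le\sup_{x\in X_j}|F(x,\sigma_j)|+\tfrac14M(\sigma_{j-1}).$$

We have $M(\sigma_0)\le2$ and $\beta_{j-1}\le2\beta_j$. So if the suprema over $X_j$ are at most $K\beta_j$, with $K\ge1$, induction gives $M(\sigma_j)\le2K\beta_j$.

A *test* is a pair $a=(x,j)$ with $x\in X_j$. Put $k_a=k_{x,\sigma_j}/\beta_j\in\mathbb R^P$. Define $L:\mathbb R^E\to\mathbb R^P$ by $L\delta_d=\delta_p-\delta_q$ for $d=(p,q)$, so that $\|Lr\|^2=2\|r\|^2$. We need $y\in\{-1,1\}^E$ such that

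$$|\langle k_a,Ly\rangle|\le C\sqrt n\log^{7/2}n\qquad\text{for all tests }a. \tag{3}$$

There are finitely many $y$, so it is enough to treat an arbitrary finite set of tests. Fix one.

Let $N$ be the largest index with $\sigma_N\le n^2$; then $N+1\le n^2$. Call a test *fine* if $j\le N$, in which case $\beta_j=1$, and *coarse* otherwise. For the coarse tests define

$$W^{\rm c}\mu=\Big(\beta_j^{-1}\sum_p\mu_p\phi_{\sigma_j}(p)\Big)_{j>N}.$$

Each coarse $\langle k_a,\mu\rangle$ is the inner product of $W^{\rm c}\mu$ with a unit vector depending only on $a$. Moreover,

$$\|W^{\rm c}L\delta_d\|^2\le\sum_{j>N}\frac{n^2}{\beta_j^2\sigma_j^2}=\sum_{j>N}\frac1{\sigma_j}\le1. \tag{4}$$

Finally, $\|\nabla k_{x,\sigma}\|^2\le k_{x,\sigma}/\sigma^2$. Integrating along the dipole and applying (2) to $X_j$ gives

$$\sum_a\langle k_a,L\delta_d\rangle^2\le n^{2n}\sum_{j\ge0}\frac{n^2}{\beta_j^2\sigma_j^2}\le n^{3n}. \tag{5}$$

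**Step 3: Two variation estimates.** For $A\subseteq P$, $j\le N$ and $\lambda>0$, let $G_j^A=(k_{p,\sigma_j}(q))_{p,q\in A}$, and put

$$T^A_{j,\lambda}=\lambda(\lambda+G_j^A)^{-1},\qquad H^A_{j,\lambda}=\mathrm{Id}-T^A_{j,\lambda}.$$

Set $H^A_{j,\lambda}=0$ for $j>N$. We omit indices that are fixed. Since $0\preceq H_j\preceq G_j/\lambda$, we have $0\le H_j(p,p)\le1/\lambda$.

The first estimate controls a change of scale:

$$\|(H_j-H_{j'})\delta_p\|^2\le2\big(H_j(p,p)-H_{j'}(p,p)\big),\qquad j<j',\ p\in A. \tag{6}$$

For $j'>N$ it follows from $H_j^2\preceq H_j$. Otherwise put $u=T_j\delta_p$ and $u'=T_{j'}\delta_p$. For complex $v$, completing the square gives

$$2\operatorname{Re}v_p-v^*(\mathrm{Id}+G_{j'}/\lambda)v\le T_{j'}(p,p)-\|v-u'\|^2.$$

Let $\xi$ be a centered Gaussian vector with covariance $(\sigma_j^{-2}-\sigma_{j'}^{-2})\mathrm{Id}$. Let $Z$ be the diagonal matrix with $Z_{qq}=e^{\mathrm i\langle\xi,q-p\rangle}$. Then $Z_{pp}=1$ and $\mathbb E\,Z^*G_{j'}Z=G_j$. For $v=Zu$, the left side above therefore has mean $T_j(p,p)$, and so

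$$\mathbb E\|Zu-u'\|^2\le H_j(p,p)-H_{j'}(p,p).$$

With $\kappa_q=\mathbb EZ_{qq}\in[0,1]$,

$$\mathbb E|Z_{qq}u_q-u'_q|^2=\kappa_q(u_q-u'_q)^2+(1-\kappa_q)(u_q^2+u_q'^2)\ge\tfrac12(u_q-u'_q)^2.$$

Summing over $q$ proves (6).

The second estimate controls a change of the set. Fix a fine test $a=(x,j)$, and put

$$b_\lambda^A=\lambda^{-1/2}T^A_{j,\lambda}(k_a|_A),\qquad \pi_\lambda(A)=\max_{v\in\mathbb R^A}\big\{2\langle k_a,v\rangle-\langle v,(\lambda+G^A_j)v\rangle\big\}.$$

The expression in braces equals $1-\|\phi_{\sigma_j}(x)-\sum_pv_p\phi_{\sigma_j}(p)\|^2-\lambda\|v\|^2$, so $0\le\pi_\lambda\le1$. Its maximizer is $\lambda^{-1/2}b^A_\lambda$. Evaluating it at the maximizer for $A'\subseteq A$ and completing the square yields

$$\|b^A_\lambda-b^{A'}_\lambda\|^2\le\pi_\lambda(A)-\pi_\lambda(A'). \tag{7}$$

**Step 4: A representation of the fine tests.** Choose $J$ with $n^2<2^J\le2n^2$. Let $I$ range over the dyadic integer intervals in $[0,2^J)$. Partition each $[i,2^J)$ into a family $\mathcal I(i)$ of at most $J+1$ such intervals.

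For a sequence with $z_{2^J}=0$, write $z_{[i,i')}=z_i-z_{i'}$. Suppose that $\|z_i-z_{i'}\|^2\le\omega_i-\omega_{i'}$ for $i<i'$, where all $\omega_i\ge0$. Telescoping separately for each interval length gives

$$z_i=\sum_{I\in\mathcal I(i)}z_I,\qquad \sum_I\|z_I\|^2\le(J+1)\,\omega_0. \tag{8}$$

Let $\Lambda\in[n^{10},2n^{10})$ be a power of two, and let $\lambda$ range over $1,2,4,\dots,\Lambda/2$. Since $T_{j,2\lambda}-T_{j,\lambda}=T_{j,\lambda}H_{j,2\lambda}$,

$$\mathrm{Id}=T_{j,1}+\sum_\lambda T_{j,\lambda}H_{j,2\lambda}+T_{j,\Lambda}G_j/\Lambda. \tag{9}$$

Let $H^A_{I,2\lambda}$ be the increment of $j\mapsto H^A_{j,2\lambda}$ over $I$. For $\mu\in\mathbb R^A$ and a fine test $a=(x,j)$, define the following vectors in direct sums of copies of $\mathbb R^P$:

$$W^A\mu=\Big(\mu,\ \big(\lambda^{1/2}H^A_{I,2\lambda}\mu\big)_{\lambda,I}\Big),\qquad U^A\mu=\big(\Lambda^{-1/2}G^A_{j'}\mu\big)_{j'\le N},$$

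$$\alpha_a^A=\Big(b_1^A,\ \big(\mathbf 1_{I\in\mathcal I(j)}\,b^A_\lambda\big)_{\lambda,I},\ \big(\mathbf 1_{j'=j}\,b^A_\Lambda\big)_{j'\le N}\Big).$$

By (9) and the first part of (8),

$$\langle k_a,\mu\rangle=\big\langle\alpha_a^A,(W^A\mu,U^A\mu)\big\rangle. \tag{10}$$

By (6), we may apply (8) to $H^A_{j,2\lambda}\delta_p$ with $\omega_0\le1/\lambda$. There are $O(\log n)$ values of $\lambda$, so

$$\|W^A\delta_p\|^2\le C\log^2n\qquad(p\in A). \tag{11}$$

Put $\Pi_a=\pi_1+|\mathcal I(j)|\sum_\lambda\pi_\lambda+\pi_\Lambda$. By (7), for $A'\subseteq A$,

$$\|\alpha^A_a-\alpha^{A'}_a\|^2\le\Pi_a(A)-\Pi_a(A'),\qquad 0\le\Pi_a\le C\log^2n. \tag{12}$$

**Step 5: Correcting each dipole by later ones.** The term $U^A\mu$ is not yet controlled. To control it, we remove the dipoles one at a time and replace each $\delta_d$ by a nearby vector $r_d$. No labels are chosen in this step.

Put $\theta=10^{-5}$ and $m_i=2^{-i}(2n^5+1)^n$. We work in rounds $i=0,1,\dots$. Let $A_i$ be the endpoint set of the dipoles remaining at the start of round $i$. We maintain that every ball of radius $n^5$ contains at most $m_i$ points of $A_i$. This holds for $A_0=P$.

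Round $i$ continues as long as some ball $B(z,n^5)$ contains more than $m_i/2$ endpoints of remaining dipoles. Let $E'$ be the set of remaining dipoles with an endpoint in this ball. Then $m_i/4<|E'|\le m_i$.

Put $A^+=A_i\cap B(z,n^5+2n^3)$. The larger ball is covered by the $2n$ balls of radius $n^5$ whose centers are obtained by moving $z$ by $\pm n^5/\sqrt n$ along a coordinate axis. Indeed, a point at distance $tn^5$ from $z$ has squared distance at most $n^{10}(t^2-2t/n+1/n)$ from one of these centers, and this is at most $n^{10}$ for $0\le t\le1+2/n^2$. Hence $|A^+|\le2nm_i\le8n|E'|$.

Let $\mathcal S$ be the subspace of all $r\in\mathbb R^{E'}$ satisfying two conditions:

1. For each $j\le N$, $Lr$ is orthogonal to the eigenvectors of $G_j^{A^+}$ with eigenvalue above $n^4$.
2. The vector $r$ is orthogonal to the eigenvectors of the quadratic form $\|W^{A_i}Lr\|^2+\|W^{\rm c}Lr\|^2$ on $\mathbb R^{E'}$ whose eigenvalue exceeds $1/\theta$ times the average eigenvalue.

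Each $G_j^{A^+}$ has trace $|A^+|$, so the first condition imposes at most $n^2|A^+|/n^4\le\theta|E'|$ equations. The second also imposes at most $\theta|E'|$. The orthogonal projection $O$ onto $\mathcal S$ therefore has a diagonal entry $O_{dd}\ge1-2\theta$. Put $r_d=O\delta_d/O_{dd}$ and remove $d$.

We have $r_d(d)=1$ and $\|r_d\|^2=1/O_{dd}$. Thus $r_d-\delta_d$ is supported on dipoles removed after $d$, and

$$\|r_d-\delta_d\|^2\le4\theta,\qquad \|r_d\|^2\le2,\qquad \|r_d\|_1^2\le2m_0. \tag{13}$$

The vector $Lr_d$ is supported in $B(z,n^5+n)$. Consider the block of $G_j^{A_i}$ with columns in this ball and rows outside $A^+$. Its distances exceed $n^3$, while $\sigma_j\le n^2$. By (2), its squared Frobenius norm is at most $(3n^5)^ne^{-n^2/2}n^{3n}\le1$. Together with the first condition, this gives

$$\|G_j^{A_i}Lr_d\|\le2n^4\|Lr_d\|\qquad(j\le N).$$

As $(N+1)n^8\le\Lambda$, it follows that $\|U^{A_i}Lr_d\|\le C$. The second condition, (4) and (11) now give

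$$\|W^{A_i}Lr_d\|^2+\|U^{A_i}Lr_d\|^2+\|W^{\rm c}Lr_d\|^2\le C\log^2n. \tag{14}$$

Since $m_i<1$ for $i\ge n^2$, every dipole is removed before round $n^2$. In particular, $A_{2^J}=\emptyset$.

**Step 6: One factorization for all rounds.** For a dipole $d$ removed in round $i$, put

$$u_d=\Big(\big(\mathbf 1_{I\in\mathcal I(i)}\,(W^{A_i}Lr_d,\,U^{A_i}Lr_d)\big)_I,\ W^{\rm c}Lr_d\Big).$$

For a fine test, put $w_a=((\alpha_{a,I})_I,0)$, where $\alpha_{a,I}$ is the increment of $i\mapsto\alpha_a^{A_i}$ over $I$. For a coarse test, let $w_a$ be the unit vector of Step 2, placed in the last component. By (8), (10), (12) and (14),

$$\langle k_a,Lr_d\rangle=\langle w_a,u_d\rangle,\qquad \|w_a\|^2\le\Gamma,\qquad\|u_d\|^2\le\Gamma, \tag{15}$$

where $\Gamma=C\log^3n\ge1$. By (5), (13) and the triangle inequality,

$$\sum_a\langle w_a,u_d\rangle^2\le2m_0n^{3n}\le n^{9n}. \tag{16}$$

Put $\bar w_a=w_a/\sqrt\Gamma$ and $\bar u_d=\sqrt{\theta/\Gamma}\,u_d$. Let $\mathcal H$ be the finite-dimensional span of these vectors.

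**Step 7: A nearly translation invariant density.** Put $\tau=5\sqrt{n\log n}$ and

$$\chi(s)=\big(1-(|s|-\tau)_+^3\big)_+^3.$$

This function is even, log-concave and $C^2$. On $(-\tau-1,\tau+1)$ write $\chi=e^{-V}$. Then $0\le\chi V''\le C$, and $V''=0$ on $[-\tau,\tau]$.

Consider the probability density on $\mathcal H$ given by

$$\rho_1(z)\propto e^{-\|z\|^2/2}\prod_a\chi(\langle\bar w_a,z\rangle).$$

Since $\int\partial_u^2\rho_1=0$, its Fisher information in a direction $u$ is

$$\int_{\rho_1>0}\frac{(\partial_u\rho_1)^2}{\rho_1}=\|u\|^2+\sum_a\langle\bar w_a,u\rangle^2\,\mathbb E\,V''(\langle\bar w_a,z\rangle).$$

Marginals of log-concave functions are log-concave [14]. For $0<\|\bar w_a\|\le1$, the variable $\langle\bar w_a,z\rangle$ therefore has density proportional to $\chi(s)e^{-s^2/2}h(s)$, with $h$ even and log-concave. Such an $h$ is nonincreasing on $[0,\infty)$. Comparing $[\tau,\tau+1]$ with $[0,1]$ gives $\mathbb EV''\le Ce^{-\tau^2/2}$. By (16), the Fisher information in direction $\bar u_d$ is at most $\theta+Cn^{-3n}\le2\theta$.

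Next let $\rho_2(s)=\prod_d2\cos^2(\pi s_d)$ on $[-\frac12,\frac12]^E$. Its Fisher information in direction $r$ is $4\pi^2\|r\|^2$. Let $Q$ have density $\rho=\rho_1\otimes\rho_2$. It has mean zero and is concentrated on the convex set

$$\mathcal K=\{z\in\mathcal H:|\langle\bar w_a,z\rangle|\le\tau+1\text{ for all }a\}\times[-\tfrac12,\tfrac12]^E.$$

Put $v_d=(\bar u_d,\ \delta_d-r_d)$. By (13), the Fisher information of $\rho$ in direction $v_d$ is at most $160\theta$. Writing $Q+v$ for a translate of $Q$, the Cauchy–Schwarz inequality gives

$$d_{\rm TV}(Q,Q+5v_d)\le\tfrac52\int|\partial_{v_d}\rho|\le\tfrac52\sqrt{160\theta}<\tfrac15. \tag{17}$$

**Step 8: Rounding with error diffusion.** We prove the following general statement.

*Let $Q$ be a probability measure with mean $\bar z$, concentrated on a convex subset $\mathcal K$ of a finite-dimensional space. Let $v_1,\dots,v_m$ satisfy $d_{\rm TV}(Q,Q+5v_i)\le1/5$. Let $s_1,\dots,s_m$ be linear functionals with $|s_i|\le1/2$ on $\mathcal K$ and $s_i(v_j)=0$ for $j\ge i$. Then there are reals $t_i$ such that*

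$$z=\bar z+\sum_it_iv_i\in\mathcal K,\qquad t_i-s_i(z)\in\{-1,1\}\quad\text{for all }i.$$

We use induction on $m$, in all dimensions at once. For $m=0$, the mean lies in $\mathcal K$ by convexity.

For $m\ge1$, let $Q_\pm$ and $\mathcal K_\pm$ be the translates of $Q$ and $\mathcal K$ by $\pm\frac52v_m$. Add one coordinate, called height. Define $Q'$ by placing $\frac12\max(Q_+,Q_-)$ at height $0$ and $\frac12\min(Q_+,Q_-)$ at height $1$. This is a probability measure with mean $(\bar z,b)$, where $b\ge2/5$. It is concentrated on

$$\Sigma=\big((\mathcal K_+\cup\mathcal K_-)\times\{0\}\big)\cup\big((\mathcal K_+\cap\mathcal K_-)\times\{1\}\big).$$

The operation $Q\mapsto Q'$ on finite measures is monotone, preserves mass and commutes with translations. Applying it to $\min(Q,Q+5v_i)$ shows that $d_{\rm TV}(Q',Q'+5(v_i,0))\le1/5$. Also $|s_i|\le1/2$ on $\operatorname{conv}\Sigma$, because $s_i(v_m)=0$. By induction, there is $z'=\bar z+\sum_{i<m}t_iv_i$ with $(z',b)\in\operatorname{conv}\Sigma$ and $t_i-s_i(z')=\pm1$ for $i<m$.

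Write $(z',b)$ as a convex combination of points of $\Sigma$. The points at height $0$ have total weight $1-b\le3/5$, and each can be moved into $\mathcal K$ by one of $\pm\frac52v_m$. The points at height $1$ have total weight $b$, and each lies in $\mathcal K$ after any move $tv_m$ with $|t|\le\frac52$. Hence $z'+tv_m\in\mathcal K$ for all $t\in[t_0-1,t_0+1]$, for some $|t_0|\le3/2$.

This interval has length two and meets $[-\frac12,\frac12]$. Since $|s_m(z')|\le\frac12$, it contains $s_m(z')+1$ or $s_m(z')-1$. Take that value as $t_m$. Adding $t_mv_m$ changes none of the $s_i$, so the induction is complete.

**Step 9: The labeling.** Number the dipoles in order of removal, and let $s_d$ be the $d$-th coordinate on $\mathbb R^E$. By Step 5 and (17), Step 8 applies to the objects of Step 7. With the resulting $t_d$ and $z$, put $y=\sum_dt_dr_d$. Then

$$y_d=t_d-s_d\Big(\sum_{d'}t_{d'}v_{d'}\Big)=t_d-s_d(z)\in\{-1,1\}.$$

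Since $z\in\mathcal K$, (15) gives

$$|\langle k_a,Ly\rangle|=\Big|\Big\langle w_a,\sum_dt_du_d\Big\rangle\Big|\le\frac{\Gamma(\tau+1)}{\sqrt\theta}\le C\sqrt n\log^{7/2}n.$$

This is (3), and the theorem follows. □

The one-scale arguments of [3,13] start from the factorization of $k_{x,\sigma}(p)$ into two unit vectors. One might hope for a similar factorization over all scales, which would make the corrections in Step 5 unnecessary. The next theorem shows that this loses a power of $n$ already for $1\le\sigma\le2$.

**Theorem 2.** *Suppose that $k_{x,\sigma}(p)=\langle w_{x,\sigma},u_p\rangle$ for all $x,p\in\mathbb R^n$ and $\sigma\in[1,2]$, where $w$ and $u$ are Borel maps into a separable Hilbert space. Then $\sup\|w_{x,\sigma}\|\cdot\sup\|u_p\|\ge cn^{1/4}$.*

**Proof.** Call the product $\Gamma$. As $\Gamma\ge1$, we may assume that $n$ is large. Choose $m\ge c\sqrt n$ scales $s_j\in[1,2]$ for which the shells $\{\xi:|s_j\|\xi\|-\sqrt n|\le3\}$ are disjoint. Choose real even Schwartz functions $\psi_j$ such that $0\le\hat\psi_j\le1$, $\hat\psi_j$ is supported in the $j$-th shell, and $\hat\psi_j=1$ where $|s_j\|\xi\|-\sqrt n|\le2$.

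A standard Gaussian vector $\zeta$ satisfies $\mathbb E(\|\zeta\|-\sqrt n)^2\le2$. Therefore

$$\int k_{0,s_j}\psi_j=\mathbb E\,\hat\psi_j(\zeta/s_j)\ge\tfrac12.$$

By Plancherel's theorem, $u\mapsto(\psi_j*u)_j$ is a contraction on Hilbert-valued $L^2$. For any cube $\Omega$, the Cauchy–Schwarz inequality then gives

$$\frac1{|\Omega|}\sum_{j=1}^m\int_\Omega\int_\Omega\psi_j(x-p)\langle w_{x,s_j},u_p\rangle\,dp\,dx\le\sqrt m\,\Gamma.$$

As the cube grows, the left side tends to $\sum_j\int k_{0,s_j}\psi_j\ge m/2$. Hence $\Gamma\ge\sqrt m/2$. □

## 4. Application to data condensation for the VCM

The VCM selects its scale from the data. A condensed training set is therefore most useful if it can be chosen before the scale is known. Theorem 1 provides one through the standard halving argument (see [3,13]).

**Theorem 3.** *For every training set $D_l$ in $\mathbb R^n$ and every $\varepsilon\in(0,1)$, there is a nonempty subsample $S$ with*

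$$|S|\le8\Delta_n/\varepsilon\le C\sqrt n\log^{7/2}(2n)/\varepsilon,\qquad \sup_{x,\ \sigma>0}\Big|\frac{F_{D_l}(x,\sigma)}{l}-\frac{F_S(x,\sigma)}{|S|}\Big|\le\varepsilon.$$

*In particular, $f_{\sigma,S}(x)=f_{\sigma,D_l}(x)$ whenever $|F_{D_l}(x,\sigma)|>\varepsilon l$.*

**Proof.** Put $S_0=D_l$. Give each of the two classes of $S_i$ auxiliary signs of visibility at most $\Delta_n$. In each class keep the smaller sign group, breaking ties arbitrarily, and call the result $S_{i+1}$. Then $|S_{i+1}|\le|S_i|/2$ and $|F_{S_i}-2F_{S_{i+1}}|\le2\Delta_n$. Letting $\sigma\to\infty$ in each class also gives $|S_i|-2|S_{i+1}|\le2\Delta_n$.

Let $q\ge0$ be the largest integer with $2\Delta_n(2^q-1)\le\varepsilon l/2$, and put $S=S_q$. By maximality, $|S|\le2^{-q}l\le8\Delta_n/\varepsilon$. By telescoping,

$$|F_{D_l}-2^qF_S|\le\varepsilon l/2,\qquad 0\le l-2^q|S|\le\varepsilon l/2.$$

Thus $S$ is nonempty. Since $|F_S|\le|S|$, these two inequalities give the result. □

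Consequently, at every scale, including one chosen by cross-validation, the risks of the two discriminants differ by at most $P_X\{|F_{D_l}(x,\sigma)|\le\varepsilon l\}$, where $P_X$ is the distribution of a new input.

Even at one scale, some data sets require $\Omega(\min\{\sqrt n/\varepsilon,\varepsilon^{-2}\})$ points [13]. For $n\le\varepsilon^{-2}$, serving all scales therefore increases the worst-case size by at most a factor $C\log^{7/2}(2n)$.

## 5. Conclusion and discussion

We have shown that $\Delta_n=n^{1/2+o(1)}$. No finite configuration, however large or unevenly spread, forces the VCM to see a vote stronger than $C\sqrt n\log^{7/2}(2n)$ at any scale. As a result, one small subsample approximates the whole scale space of a training set.

Three limitations remain. We do not know whether the logarithmic factor can be removed. The proof does not give a polynomial-time algorithm, because Step 8 is an existence argument. Finally, the error in Theorem 3 is additive, so the theorem does not preserve decisions where the average vote is at most $\varepsilon$ in absolute value.
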